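# Dominating Least Squares for All Finite-Variance I.I.D. Errors while Matching Any Given Estimator under Regular Errors, in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We consider a linear model with $N$ observations, $p$ parameters and i.i.d. centred errors of unknown law. We assume that $p/N$ stays away from zero and that the leverages stay away from one. Given any sequence of estimators, or countably many such sequences, we construct one estimator with two properties. First, above a fixed sample size, its quadratic risk is strictly smaller than that of least squares, for every mean $\theta$ and every error law with finite positive variance. Second, when $\|\theta\|^2=O(p)$, its risk ratio to least squares is asymptotically no larger than that of each given estimator. The second property holds on any prescribed $\sigma$-compact class of error laws having a positive density and a characteristic function without zeros. The given estimators need only be measurable. The condition on the leverages cannot be dropped: for a design whose leverages are all zero or one, least squares is admissible in this model in every dimension.*

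**Keywords:** *aggregation of estimators, distribution-free domination, James-Stein estimator, quadratic risk, risk ratio, shrinkage estimator.*

## I. Introduction

C. Stein [26] and W. James and C. Stein [15] showed that the maximum likelihood estimator $X$ of a normal mean $\theta\in\mathbb R^p$ can be improved at every $\theta$ when $p\ge3$. G. Casella and J.T. Hwang [7] measured the improvement in large dimension. If $\|\theta\|^2/(p\sigma^2)\to c$, the risk ratio of the James-Stein estimator to $X$ tends to $c/(1+c)$. L. Sun [27] obtained the corresponding limit in the one-way layout with unknown variance.

A. Hamdaoui, N. Mezouar, D. Benmansour and D. Bouguenna [13] proved that two families of improved estimators, those of T.F. Li and W.H. Kuo [19] and of D. Benmansour and T. Mourid [3], have the same limit $c/(1+c)$. They ended by asking about general classes of shrinkage estimators under spherically symmetric errors. This suggests a wider question. *Which limits of risk ratios are compatible with exact domination, when the estimator is unrestricted and the error law is unknown?*

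Concerning the error law, D. Cellier, D. Fourdrinier and C. Robert [8] obtained domination simultaneously for spherically symmetric laws when a residual vector is available. Among laws with independent coordinates, this covers only the normal ones. N. Shinozaki [24] treated independent errors using information on their second and fourth moments. A. Ullah, V.K. Srivastava and R. Chandra [28] gave approximations to the risk in non-normal regression. M. Fathi, L. Goldstein, G. Reinert and A. Saumard [11] obtained risk bounds in large dimension under conditions on Stein kernels or zero-bias transforms.

Concerning the estimator, E.I. George [12] and H.H. Zhou and J.T.G. Hwang [29] combined exact domination under normality with multiple shrinkage and with thresholding. Procedures that compete with several estimators computed from the same data are known for projections (G. Leung and A.R. Barron [18]), for affine estimators (A.S. Dalalyan and J. Salmon [9], P.C. Bellec [1]) and for Lipschitz estimators under normality (P.C. Bellec and C.-H. Zhang [2]).

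In this paper we show that, in proportional dimension, exact domination has no cost in the limit. The model is

$$Y=\theta+\varepsilon\in\mathbb R^N,\qquad \theta\in L,$$

where $L$ is a known subspace of dimension $p$, called the design. The errors $\varepsilon_j$ are i.i.d. with a law $F$ in the set $\mathcal F$ of all laws with mean zero and variance $\sigma_F^2\in(0,\infty)$. Let $H$ be the orthogonal projection on $L$. An estimator is a Borel map $\delta:\mathbb R^N\to\mathbb R^N$, and its risk is

$$R(\delta,\theta,F)=E\|\delta(Y)-\theta\|^2 .$$

The least squares estimator $X=HY$ has risk $p\sigma_F^2$. For $0<\gamma\le1/3$, we say that the design is *of class $\gamma$* if

$$p\ge\gamma N\qquad\text{and}\qquad \max_jH_{jj}\le1-\gamma .$$

For such designs and any sequence of estimators $T_N$, we construct $\delta_N$ such that

$$R(\delta_N,\theta,F)<R(X,\theta,F)\qquad\text{for all }\theta\in L,\ F\in\mathcal F,\ N\ge N_1(\gamma),$$

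and

$$\limsup_{N\to\infty}\ \frac{R(\delta_N,\theta_N,F)-R(T_N,\theta_N,F)}{R(X,\theta_N,F)}\le0 .$$

The second statement requires $\|\theta_N\|^2=O(p)$. It also requires $F$ to belong to a class of regular laws chosen in advance, which may be nonparametric. The competitor $T_N$ can be a tuned lasso, a robust regression estimator, a posterior mean or any other rule.

In Section II we establish five lemmas. In Section III we prove the main theorem and show that a condition on the leverages is needed. In Section IV we apply the theorem to the limits studied in [7], [13] and [27]. Technical tools are collected in an appendix.

## II. Preliminary

We put $M=I-H$, $U=MY=M\varepsilon$ and $\xi=H\varepsilon=X-\theta$. We write $|y|_N=\|y\|/\sqrt N$. The standard basis is $e_1,\dots,e_N$, and $[x]_q$ is $x$ truncated to $[-q,q]$, coordinate by coordinate. The letters $Z,Z'$ denote standard normal variables, independent of each other and of everything else. Limits are taken as $N\to\infty$ and are uniform over designs of class $\gamma$.

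A law $F\in\mathcal F$ is *regular* if it has an almost everywhere positive density $f$ and its characteristic function $\varphi_F$ has no real zero. A *compact class* is a set of regular laws that is compact for the distance $\int(1+x^2)|f-\tilde f|\,dx$. On a compact class, $\varepsilon_1^2$ is uniformly integrable and $\sigma_F$ lies between two positive constants $\sigma_-$ and $\sigma_+$.

For example, let $\mathcal K_k$ be the set of centred laws whose density has total variation at most $k$ and which satisfy

$$E|\varepsilon_1|^{2+1/k}\le k,\qquad f(x)\ge \exp\{-k(1+x^2)\},\qquad|\varphi_F(t)|\ge \exp\{-k(1+t^2)\}. \tag{2.1}$$

By Helly's selection theorem, $\mathcal K_k$ is a compact class. The union of these classes contains the normal, Laplace, logistic and finite-variance Student laws at every scale.

Our first lemma gives a margin of improvement over $X$ that is valid for every law. The permutation moments used in its proof are classical; see G.E.P. Box and G.S. Watson [5].

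**Lemma 1** *There is $N_1(\gamma)$ such that every design of class $\gamma$ with $N\ge N_1(\gamma)$ admits an estimator $\delta_0$ satisfying, for all $\theta\in L$ and $F\in\mathcal F$,*

$$R(\delta_0,\theta,F)\le p\sigma_F^2-N\,G(|\theta|_N,\sigma_F),\qquad\text{where}\quad G(x,\sigma)=\frac{\gamma^4}{100}\,\frac{\sigma^4}{x^2+\sigma^2}. \tag{2.2}$$

**Proof.** Let $\mathbf 1=(1,\dots,1)^t$ and let $M'$ be the projection on $(L+\mathbb R\mathbf 1)^\perp$. Let $P$ be the projection on the vectors of $L$ orthogonal to both $\mathbf 1$ and $(M'_{jj})_j$. Then $M-M'$ and $H-P$ are projections of ranks at most 1 and 2. Hence

$$\sum_jM'_{jj}P_{jj}\ge\gamma^2N-3,\qquad \operatorname{tr}M'\ge\gamma N-1,\qquad\operatorname{tr}P\ge\gamma N-2. \tag{2.3}$$

Put $S=\|M'Y\|^2$ and $\Phi=S/(S+\|PY\|^2)$, with $\Phi=0$ if $S=0$. Define

$$\delta_0=X-a\,\Phi\,PY,\qquad a=\gamma^2/20 .$$

Write $P\theta=\rho u$, where $\rho\ge0$ and $u$ is a unit vector in the range of $P$. With $V=\|P\varepsilon\|^2$ and $W=\langle u,\varepsilon\rangle$,

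$$\|X-\theta\|^2-\|\delta_0-\theta\|^2=2a\Phi(V+\rho W)-a^2\Phi^2\|PY\|^2. \tag{2.4}$$

This depends on $\varepsilon$ only through $v=\varepsilon-\bar\varepsilon\mathbf 1$. Condition on the order statistics of $\varepsilon$, so that $v$ is a uniform permutation of a fixed vector. Let $Q=\|v\|^2$. If $Q=0$, then (2.4) vanishes. Otherwise we may take $Q=1$ by homogeneity. Then $EW^2=1/(N-1)$.

A mixed moment of the $v_j$ depends only on which indices coincide. It is therefore a linear combination, over partitions of the positions, of the indicators that the indices are constant on each block. Partitions containing a singleton contribute nothing against vectors and matrices that annihilate $\mathbf 1$. Thus, for constants $k_3,k_4,k_{22}$ depending only on the order statistics,

$$E(SW)=k_3\sum_jM'_{jj}u_j=0,$$

and, for symmetric matrices $A,B$ with $A\mathbf 1=B\mathbf 1=0$,

$$E\{(v^tAv)(v^tBv)\}=k_4\sum_jA_{jj}B_{jj}+k_{22}(\operatorname{tr}A\operatorname{tr}B+2\operatorname{tr}AB).$$

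The choice $A=B=I-\mathbf 1\mathbf 1^t/N$ gives $k_4(N-1)^2/N=1-x$, where $x=k_{22}(N^2-1)$. Since $\sum_{j,l}(v_j-v_l)^2=2N$, the same formula also gives

$$0\le4k_{22}=E\{(v_1-v_2)^2(v_3-v_4)^2\}\le\frac{(2N)^2}{N(N-1)(N-2)(N-3)} .$$

So $0\le x\le1+O(1/N)$. Using $M'P=0$ and (2.3), we get

$$E(SV)=(1-x)\frac{N\sum_jM'_{jj}P_{jj}}{(N-1)^2}+x\,\frac{\operatorname{tr}M'\operatorname{tr}P}{N^2-1}\ge\gamma^2-O(1/N).$$

As $S+\|PY\|^2\le(\rho+1)^2$, we have $E(\Phi V)\ge E(SV)/\{2(1+\rho^2)\}$.

If $\rho\le2$, then $|\rho E(\Phi W)|\le2/\sqrt{N-1}$ and $\Phi^2\|PY\|^2\le1$. If $\rho>2$, then $S+\|PY\|^2$ is at least $\rho^2/4$ and differs from $\rho^2$ by at most $3\rho$. This gives $|\Phi-S/\rho^2|\le12/\rho^3$ and $\Phi^2\|PY\|^2\le4/\rho^2$. Since $E(SW)=0$, in both cases

$$|\rho E(\Phi W)|\le\frac{15}{(1+\rho^2)\sqrt{N-1}},\qquad\Phi^2\|PY\|^2\le\frac5{1+\rho^2}.$$

For $N\ge N_1(\gamma)$, the conditional mean of (2.4) is thus at least

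$$\frac{a\gamma^2/2-5a^2}{1+\rho^2}=\frac{\gamma^4}{80(1+\rho^2)}.$$

For general $Q$ the bound is $(\gamma^4/80)\,Q^2/(Q+\rho^2)$, which is convex in $Q$. We conclude by Jensen's inequality, using $EQ=(N-1)\sigma_F^2$ and $\rho\le\|\theta\|$, and taking $N_1\ge10$. ■

For the next two lemmas, fix $\sigma_1>0$. Let $\mathcal M$ be the set of centred laws with variance at most $\sigma_1^2$, including the point mass at zero. We give $\mathcal M$ the weak topology, for which it is compact. The first of these lemmas replaces Stein's identity.

**Lemma 2** *Let $F_0\in\mathcal M$ be regular and let $B,\eta>0$. There are a bounded function $b$ and an open neighbourhood $\mathcal N$ of $F_0$ in $\mathcal M$ such that*

$$\big|E_F\{\varepsilon_1g(\varepsilon_1)\}-E_F\{b(Z)g(\varepsilon_1+Z)\}\big|\le\eta$$

*for all $F\in\mathcal N$ and all $B$-Lipschitz functions $g$ with $|g|\le B$.*

**Proof.** By Wiener's theorem (Lemma 10), there is a continuous function $k$ with compact support such that $\int|xf_0(x)-(k*f_0)(x)|\,dx\le\eta/(2B)$. Let $b$ be $k$ divided by the standard normal density. The inequality then holds at $F_0$ with $\eta/2$.

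If $F_l\to F_0$ in $\mathcal M$, we can couple $\varepsilon_1^{(l)}\sim F_l$ and $\varepsilon_1\sim F_0$ so that $D_l=|\varepsilon_1^{(l)}-\varepsilon_1|\to0$ almost surely. The variances are bounded, so $ED_l\to0$. The two expectations change in total by at most

$$B(1+\sup|b|)\,ED_l+B\,E\{|\varepsilon_1|\min(2,D_l)\}.$$

This tends to zero and does not depend on $g$. ■

We now need to detect from the data whether $F$ lies in $\mathcal N$. Call *gate* a function $\chi:\mathbb R^N\to[0,1]$ that is Lipschitz for $|\cdot|_N$, with a constant independent of $N$ and of the design. The second statistic in the next proof adapts the identification argument of I. Kotlarski [16].

**Lemma 3** *Let $F_0\in\mathcal M$ be regular, let $\mathcal N$ be an open neighbourhood of $F_0$ in $\mathcal M$, and let $K>0$. For designs of class $\gamma$ there is a gate $\chi$ such that, uniformly in $\theta\in L$ with $|\theta|_N\le K$,*

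$$E_{\theta,F_0}\chi(Y)\to1, \tag{2.5}$$

$$E_{\theta,F}\big\{\chi(Y)\,I_{(|\varepsilon|_N\le2K)}\big\}\le o(1)\,\sigma_F^4\quad\text{uniformly in }F\in\mathcal M\setminus\mathcal N. \tag{2.6}$$

**Proof.** Fix $F_1\in\mathcal M\setminus\mathcal N$. It suffices to find a gate satisfying (2.5) for which (2.6) holds on a neighbourhood of $F_1$. Indeed, finitely many such neighbourhoods cover $\mathcal M\setminus\mathcal N$, and we can multiply the corresponding gates.

*A statistic separating $F_0$ from $F_1$.* Put $\kappa_l(t)=-\mathrm i\varphi_{F_l}'(t)/\varphi_{F_l}(t)$ for $l=0,1$. There is $t$ with $\varphi_{F_1}(t)\ne0$ and $\Delta=|\kappa_1(t)-\kappa_0(t)|>0$. Otherwise the two characteristic functions would agree on the largest interval around zero where $\varphi_{F_1}\neq0$. That interval would then be $\mathbb R$, because $\varphi_{F_0}$ has no zero. Fix this $t$ and put

$$\zeta_j=\frac{\exp(\mathrm itU_j/M_{jj})}{\prod_l\varphi_{F_0}(tM_{jl}/M_{jj})}-1 .$$

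We have $\sum_l(M_{jl}/M_{jj})^2\le1/\gamma$. Also $|\varphi_{F_0}(s)|\ge\exp(-c_0s^2)$ for $|s|\le|t|/\sqrt\gamma$ and some constant $c_0$. So $\zeta_j$ and its first two derivatives in $U_j$ are uniformly bounded.

We have $E_{F_0}\zeta_j=0$, and we put $r_j=E_{F_1}\zeta_j$. The coefficient of $\varepsilon_j$ in $U_j/M_{jj}$ is one, so independence gives

$$E_{F_0}(Y_j\zeta_j)=\kappa_0,\qquad E_{F_1}(Y_j\zeta_j)=\kappa_1+(\theta_j+\kappa_1)r_j .$$

Since $|x-[x]_q|\le x^2/q$, we can fix $q$ so that replacing $Y_j$ by $[Y_j]_q$ changes the averages over $j$ of these expectations by at most $\Delta/8$. Let $r_0=\Delta/\{8(K+|\kappa_1|)\}$ and

$$\Gamma(Y)=\max\Big\{\frac1{r_0^2}\Big|\frac1N\sum_j\overline{r_j}\,\zeta_j\Big|,\ \frac1\Delta\Big|\frac1N\sum_j[Y_j]_q\zeta_j-\kappa_0\Big|\Big\}.$$

Replace both averages by their expectations. Under $F_0$ the result is at most $1/8$. Under $F_1$ it is at least $3/4$: use the first entry if $N^{-1}\sum_j|r_j|^2\ge r_0^2$, and the second otherwise. By Lemma 11(i),

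$$P_{\theta,F_0}(\Gamma\le1/4)\to1,\qquad P_{\theta,F_1}(\Gamma\ge2/3)\to1 .$$

Moreover, for a constant $D$,

$$|\Gamma(y)-\Gamma(y')|\le D\big(|[y]_q-[y']_q|_N+|My-My'|_N\big). \tag{2.7}$$

*The gate.* Let $u>0$, to be fixed below. By Lemma 11(ii) there is $q'$ such that $\tau(y)=|My-[My]_{q'}|_N$ satisfies $P(\tau(Y)\le u)\to1$ under both $F_0$ and $F_1$. Take for $\chi$ a product of piecewise linear functions of $\Gamma$ and $\tau$, equal to 1 on $\{\Gamma\le1/4,\ \tau\le u\}$ and to 0 outside $\{\Gamma<1/2,\ \tau<2u\}$. This is a gate, and (2.5) holds.

*Laws near $F_1$.* Let $a\in(0,1)$. By Strassen's theorem, for $F$ in a neighbourhood of $F_1$ there are i.i.d. pairs $(\varepsilon_j,\varepsilon_j')$ with marginals $F$ and $F_1$ such that $\pi=P(|\varepsilon_j-\varepsilon'_j|>a)\le a/6$. Put $d=\varepsilon-\varepsilon'$ and $Y'=\theta+\varepsilon'$. Let $\Omega$ be the event

$$\Gamma(Y')\ge2/3,\qquad\tau(Y')\le u,\qquad|\varepsilon'|_N\le\sigma_1+1,\qquad\#\{j:|d_j|>a\}\le aN .$$

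Suppose that $\Omega$ occurs, that $|\varepsilon|_N\le2K$ and that $\tau(Y)<2u$. Then $|d|_N\le K'=2K+\sigma_1+1$ and $N^{-1}\sum_j|d_j|\le a+\sqrt a\,K'$. Since $M$ is a projection,

$$|MY-MY'|_N^2=\frac1N\langle MY-MY',d\rangle\le3uK'+2q'(a+\sqrt a\,K').$$

Also $|[Y]_q-[Y']_q|_N^2\le2q(a+\sqrt a\,K')$. Choose first $u$, which fixes $q'$, and then $a$, so small that (2.7) gives $|\Gamma(Y)-\Gamma(Y')|\le1/6$. It follows that $\chi(Y)=0$ on $\Omega\cap\{|\varepsilon|_N\le2K\}$.

The first three conditions of $\Omega$ fail with probability $o(1)$. The fourth fails with probability at most $(3\pi/a)^{aN}\le2^{-aN}$, by the binomial tail bound.

If $F_1$ is not the point mass at zero, we shrink the neighbourhood so that $\sigma_F$ is bounded below on it, and (2.6) follows. If $F_1$ is that point mass, the first three conditions hold surely and $\pi\le\sigma_F^2/a^2$. For $aN\ge2$ we then have

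$$P(\Omega^c)\le2^{2-aN}(3\sigma_F^2/a^3)^2=o(1)\,\sigma_F^4 .\qquad ■$$

An arbitrary estimator may change completely when one observation moves. We remove this instability by averaging over random perturbations of the data. This is the idea of bagging (L. Breiman [6]), whose stability for arbitrary algorithms was proved by J.A. Soloff, R.F. Barber and R. Willett [25]. Here the expected number of perturbed observations stays bounded, so that the law of the whole sample is almost unchanged.

Let $\nu=\frac12N(0,1)+\frac12N(0,2)$. Let $(J_l,Z_l)$ be the points of a Poisson process on $\{1,\dots,N\}\times\mathbb R$ with intensity $\lambda\,(\text{uniform}\otimes\nu)$, and put $\Pi=\sum_lZ_le_{J_l}$. For a function $g$ on $\mathbb R^N$, define

$$\tilde g(y)=Eg(y+\Pi),\qquad\mathcal Dg(y)=\frac1N\sum_j\int|g(y+ze_j)-g(y)|\,\nu(dz).$$

**Lemma 4** *For every bounded Borel function $g$ and every $y$, we have $\mathcal D\tilde g(y)\le\lambda^{-1/2}\sup|g|$.*

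**Proof.** Let $s(j,z)$ be the sign of $\tilde g(y+ze_j)-\tilde g(y)$, and let $\Sigma=\sum_ls(J_l,Z_l)$. Mecke's formula (Lemma 10) gives $\lambda\,\mathcal D\tilde g(y)=E\{g(y+\Pi)(\Sigma-E\Sigma)\}$. The result follows from $\operatorname{Var}\Sigma\le\lambda$. ■

**Lemma 5** *Let $\mathcal K$ be a compact class and $\alpha>0$. There is a constant $A$ such that, for every $\lambda>0$ and all $N\ge N(\mathcal K,\alpha,\lambda)$, the following holds. For every design and every estimator $T$ there is a Borel map $\psi:\mathbb R^N\to[-A,A]^N$ such that each $\psi_j$ is $A$-Lipschitz in the coordinate $y_j$ and*

$$R(X+\tilde\psi,\theta,F)\le R(T,\theta,F)+\alpha N\qquad\text{for all }\theta\in L,\ F\in\mathcal K .$$

**Proof.** Put $g_j(y)=[T_j(y)-(Hy)_j]_q$. Then

$$|\xi_j+g_j(Y)|\le\max\{|T_j(Y)-\theta_j|,\ (|\xi_j|-q)_+\}.$$

By Lemma 11(ii), we can fix $q$, depending only on $\mathcal K$ and $\alpha$, so that $R(X+g,\theta,F)\le R(T,\theta,F)+\alpha N/2$.

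For $0<h<1/2$ put $\psi_j(y)=Eg_j(y+hZe_j)$. The bound and the Lipschitz property hold with $A=q/h$. Fix $j$ and write

$$\varepsilon^*=\varepsilon+hZe_j+\Pi,\qquad k(x)=g_j(\theta+x)^2+2(Hx)_j\,g_j(\theta+x).$$

We have $E\{H(\varepsilon^*-\varepsilon)\}_j^2\le h^2+2\lambda/N$. Jensen's inequality therefore gives

$$E\{\xi_j+\tilde\psi_j(Y)\}^2-E\{\xi_j+g_j(Y)\}^2\le Ek(\varepsilon^*)-Ek(\varepsilon)+2q\sqrt{h^2+2\lambda/N}. \tag{2.8}$$

Let $\omega$ be the total variation distance between the laws of $\varepsilon^*$ and $\varepsilon$. For large $N$, a maximal coupling and the Cauchy-Schwarz inequality give

$$|Ek(\varepsilon^*)-Ek(\varepsilon)|\le2\sqrt\omega\,\{q^2+2q(\sigma_++1)\}.$$

Adding the perturbations one at a time, we find

$$\omega\le d_{TV}\big(F*N(0,h^2),F\big)+\lambda\,E\Big|\frac1N\sum_l\frac{(f*\nu)(\varepsilon_l)}{f(\varepsilon_l)}-1\Big| .$$

The first term tends to zero with $h$, uniformly on the compact class $\mathcal K$. Truncating the ratio at a level $D$ bounds the expectation in the second term by

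$$\sqrt{D/N}+2\int(f*\nu-Df)_+\,dx .$$

This integral is continuous in $f$. It decreases to zero as $D\to\infty$, because $f>0$ almost everywhere. By Dini's theorem the convergence is uniform on $\mathcal K$. Thus, for fixed $\lambda$, the second term tends to zero uniformly on $\mathcal K$.

We can therefore choose $h$, independently of $\lambda$, so that (2.8) is at most $\alpha/2$ for large $N$. Summing over $j$ ends the proof. ■

## III. Main results

### 3.1. Designs with leverages bounded away from one

**Theorem 6** *Let $0<\gamma\le1/3$, $\epsilon>0$, $C>0$, an integer $m\ge1$ and a compact class $\mathcal K$ be given. There is $N_0$, depending only on these, with the following property. For $N\ge N_0$, every design of class $\gamma$ and all estimators $T_1,\dots,T_m$, there is an estimator $\delta$ with values in $L$ such that*

*(a) $R(\delta,\theta,F)<R(X,\theta,F)$ for all $\theta\in L$ and all $F\in\mathcal F$;*

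*(b) for all $F\in\mathcal K$ and all $\theta\in L$ with $|\theta|_N\le C$,*

$$\frac{R(\delta,\theta,F)}{R(X,\theta,F)}\le\min_{1\le i\le m}\frac{R(T_i,\theta,F)}{R(X,\theta,F)}+\epsilon .$$

**Proof.** For a map $\Psi:\mathbb R^N\to\mathbb R^N$, evaluated at $Y$, put

$$\ell(\Psi)=\frac{\|X+\Psi-\theta\|^2-\|X-\theta\|^2}N=\frac1N\sum_j\big(\Psi_j^2-2U_j\Psi_j+2\varepsilon_j\Psi_j\big).$$

This is convex in $\Psi$, and $\ell(0)=0$. If all $|\Psi_j|\le A$, then $|\ell(\Psi)|\le A^2+2A|\varepsilon|_N$.

*Step 1: the constants.* They are chosen in the following order. None depends on $N$, on the design or on the $T_i$.

Fix $\alpha\in(0,1)$ with $(3+\sigma_+^2)\alpha\le\epsilon\gamma\sigma_-^2$, and take $A$ from Lemma 5. Put

$$C_1=C+\sigma_++1,\qquad K=4C_1/\sqrt\gamma,\qquad A_1=A^2+4AK .$$

The function $G(x,\sigma)$ of (2.2) decreases in $x$ and increases to infinity in $\sigma$. Choose $\sigma_1\ge\sigma_+$ and $\eta>0$ such that

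$$\alpha\,G(K,\sigma_1)\ge A_1,\qquad7\eta\le\alpha\min\{1,\ G(K,\sigma_-/2)\}. \tag{3.1}$$

For each $F_0\in\mathcal K$, take $b$ and $\mathcal N$ from Lemma 2 with $B=2A$. Shrink $\mathcal N$ so that $\sigma_F>\sigma_-/2$ on it, and take a gate $\chi'$ from Lemma 3.

A maximal coupling of $F\in\mathcal K$ and $F_0$ satisfies $E(\varepsilon_1-\varepsilon_1')^2\le2\int x^2|f-f_0|\,dx$. Since $\chi'$ is Lipschitz, (2.5) gives a neighbourhood of $F_0$ in $\mathcal K$ on which

$$E_{\theta,F}(1-\chi')\le\frac{\alpha^2}{(A^2+2A\sigma_+)^2}+o(1)\qquad\text{for }|\theta|_N\le K. \tag{3.2}$$

Cover $\mathcal K$ by finitely many of these neighbourhoods. Call the corresponding objects $b_k,\mathcal N_k,\chi'_k$, for $1\le k\le r$.

Let $\chi_0$ be a gate equal to 1 for $|y|_N\le C_1$ and to 0 for $|y|_N\ge2C_1$. Define the gates

$$\chi_k=\chi_0\,\chi_k'\prod_{1\le l<k}(1-\chi'_l),\qquad\chi=\sum_{k=1}^r\chi_k .$$

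Then $\chi\le\chi_0$ and $1-\chi\le(1-\chi_0)+\min_k(1-\chi_k')$.

Finally, put $\beta=\eta^{-1}\log(m+1)$. The value of $\lambda$ is fixed in Step 3. Let $\tilde\psi^1,\dots,\tilde\psi^m$ be obtained from $T_1,\dots,T_m$ by Lemma 5, and let $\tilde\psi^0=0$. Each $\tilde\psi^i_j$ is bounded by $A$ and is $A$-Lipschitz in $y_j$.

*Step 2: an estimate of the loss.* Define the observable quantity

$$s_k(\Psi)(y)=\frac1N\sum_j\Big[\Psi_j(y)^2-2(My)_j\Psi_j(y)+2E\{b_k(Z)\Psi_j(y+Ze_j)\}\Big].$$

Suppose that each $\Psi_j$ is bounded by $A$ and is $2A$-Lipschitz in $y_j$. We claim that, uniformly in such $\Psi$, in $\theta\in L$ and in $F\in\mathcal N_k$,

$$\big|E[\chi_k\{\ell(\Psi)-s_k(\Psi)\}]\big|\le2\eta\,E\chi_k+O(N^{-1/2}). \tag{3.3}$$

Indeed, $\ell(\Psi)-s_k(\Psi)$ is twice the average over $j$ of

$$\varepsilon_j\Psi_j(Y)-E_Z\{b_k(Z)\Psi_j(Y+Ze_j)\}.$$

In the $j$th term, replace $\chi_k(Y)$ by $\chi_k(Y-\varepsilon_je_j)$. This changes the gate by $O(|\varepsilon_j|/\sqrt N)$, and hence the expectation by $O(N^{-1/2})$. The new gate does not depend on $\varepsilon_j$. Lemma 2, applied conditionally on the other errors, now gives (3.3).

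*Step 3: combining the estimators.* We use exponential weights, as in [12] and [18]. Fix $k$ and put

$$s_i=s_k(\tilde\psi^i),\qquad w_i=\frac{\exp(-\beta s_i)}{\sum_{l=0}^m\exp(-\beta s_l)},\qquad w_{ij}(y)=Ew_i(y+Z'e_j),$$

$$\Psi^k_j(y)=\sum_{i=0}^mw_{ij}(y)\,\tilde\psi^i_j(y).$$

The $L^1$ distance between the densities of $N(0,1)$ and $N(z,1)$ is at most $|z|$. Hence $\sum_i|w_{ij}(y+ze_j)-w_{ij}(y)|\le|z|$. So $\Psi_j^k$ is bounded by $A$ and is $2A$-Lipschitz in $y_j$, and (3.3) applies to $\Psi^k$.

Let $|y|_N\le2C_1$. Apply Lemma 4 to each $\tilde\psi^i_j$, at $y$ and at the points $y+Ze_j$. Use also $N^{-1}\sum_j|(My)_j|\le2C_1$ and $|M(ze_l)|_N\le|z|/\sqrt N$. This gives

$$\mathcal Ds_i(y)\le D_1(\lambda^{-1/2}+N^{-1/2}),$$

where $D_1$ depends only on $A$, $C_1$ and $\sup|b_k|$. Since $\sum_i|w_i(y')-w_i(y)|\le2\beta\max_i|s_i(y')-s_i(y)|$, we obtain

$$\vartheta:=\sum_i\mathcal Dw_i(y)\le2\beta mD_1(\lambda^{-1/2}+N^{-1/2}).$$

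The laws of $Z'$ and of $Z+Z'$ are both bounded by $2\nu$. Therefore

$$d_j=\sum_i|w_{ij}(y)-w_i(y)|\qquad\text{and}\qquad d_j'=E\sum_i|w_{ij}(y+Ze_j)-w_i(y)|$$

both have average at most $2\vartheta$ over $j$. Since $d_j\le2$, the average of $d_j^2$ is at most $4\vartheta$.

In $s_k(\Psi^k)$, use $(\Psi^k_j)^2\le\sum_iw_{ij}(\tilde\psi_j^i)^2$, and then replace every weight by $w_i(y)$. We get

$$s_k(\Psi^k)(y)\le\sum_iw_i(y)s_i(y)+2A^2\vartheta+8AC_1\sqrt\vartheta+4A\vartheta\sup|b_k| .$$

Fix $\lambda$ so large that the last three terms total at most $\eta$, for every $k\le r$ and all large $N$. The entropy of the weights is at most $\log(m+1)$, so $\sum_iw_is_i\le\min_is_i+\eta$. Thus

$$s_k(\Psi^k)\le\min_is_k(\tilde\psi^i)+2\eta\qquad\text{wherever }\chi_k>0 .$$

Two applications of (3.3) yield

$$E\{\chi_k\ell(\Psi^k)\}\le E\{\chi_k\ell(\tilde\psi^i)\}+6\eta\,E\chi_k+o(1)\qquad\text{for }F\in\mathcal N_k,\ 0\le i\le m. \tag{3.4}$$

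With $\delta_0$ from Lemma 1, define

$$\delta_1=X+\sum_{k=1}^r\chi_k\Psi^k,\qquad\delta=H\{(1-\alpha)\delta_1+\alpha\delta_0\}. \tag{3.5}$$

Applying $H$ does not increase the loss, because $\theta\in L$. By convexity,

$$\Lambda:=\frac{R(\delta_1,\theta,F)-p\sigma_F^2}N\le\sum_kE\{\chi_k\ell(\Psi^k)\}. \tag{3.6}$$

*Step 4: proof of (a).* Write $\sigma=\sigma_F$ and $G=G(|\theta|_N,\sigma)$. We show that, for large $N$, we have $\Lambda\le\alpha G$ simultaneously for all $\theta\in L$ and $F\in\mathcal F$.

*Case 1: $|\theta|_N>K$.* Since $\theta\in L$, we have $\theta_j^2\le H_{jj}\|\theta\|^2\le(1-\gamma)\|\theta\|^2$. The indices can therefore be split into two sets $I$, each satisfying $\|\theta_I\|^2\ge\gamma\|\theta\|^2$. If one index carries at least a third of $\|\theta\|^2$, isolate it. Otherwise, collect indices until a third is first reached.

If $\chi_0(Y)>0$, then $\|Y\|\le\sqrt\gamma\,\|\theta\|/2$. For both sets this implies

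$$\langle\varepsilon_I,\theta_I\rangle/\|\theta_I\|\le-\sqrt\gamma\,\|\theta\|/2 .$$

These two events are independent, so Cantelli's inequality gives

$$P(\chi_0>0)\le\frac{16}{\gamma^2}\,\frac{\sigma^4}{(\sigma^2+N|\theta|_N^2)^2}.$$

On $\{\chi_0>0\}$ we have $|\varepsilon|_N\le2|\theta|_N$, and hence $|\ell(\Psi^k)|\le A_1|\theta|_N/K$. Therefore

$$\Lambda\le\frac{16A_1}{\gamma^2K^2N}\,\frac{\sigma^4}{\sigma^2+|\theta|_N^2}=o(1)\,G .$$

In the two remaining cases $|\theta|_N\le K$. Then $\chi_0>0$ implies $|\varepsilon|_N\le2K$, so that $|\ell(\Psi^k)|$ and $|\ell(\tilde\psi^i)|$ are at most $A_1$.

*Case 2: $|\theta|_N\le K$ and $\sigma>\sigma_1$.* Here $\Lambda\le A_1\le\alpha G$ by (3.1).

*Case 3: $|\theta|_N\le K$ and $\sigma\le\sigma_1$.* By (2.6), the indices $k$ with $F\notin\mathcal N_k$ contribute at most $o(1)\sigma^4=o(1)G$ to (3.6). This suffices if $F$ belongs to no $\mathcal N_k$. Otherwise $\sigma>\sigma_-/2$, and (3.4) with $i=0$ gives

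$$\Lambda\le6\eta+o(1)\le7\eta\le\alpha G .$$

The bound $\Lambda\le\alpha G$ is proved. By (2.2), (3.5) and convexity,

$$R(\delta,\theta,F)-p\sigma^2\le N\{(1-\alpha)\alpha G-\alpha G\}=-\alpha^2NG<0 .$$

*Step 5: proof of (b).* Let $F\in\mathcal K$ and $|\theta|_N\le C$. Use (3.4) for the indices with $F\in\mathcal N_k$, and (2.6) for the others. This gives

$$\Lambda\le E\{\chi\,\ell(\tilde\psi^i)\}+6\eta+o(1).$$

The law of large numbers for $|\varepsilon|_N^2$ holds uniformly on $\mathcal K$, by uniform integrability. Thus $E(1-\chi_0)\to0$. By the Cauchy-Schwarz inequality and (3.2),

$$E\{(1-\chi)|\ell(\tilde\psi^i)|\}\le(A^2+2A\sigma_+)\sqrt{E(1-\chi)}\le\alpha+o(1).$$

Hence $\Lambda\le E\ell(\tilde\psi^i)+2\alpha$ for large $N$. Lemma 5 then gives $R(\delta_1,\theta,F)\le R(T_i,\theta,F)+3\alpha N$. Finally,

$$R(\delta,\theta,F)\le R(\delta_1,\theta,F)+\alpha p\sigma_F^2\le R(T_i,\theta,F)+(3+\sigma_+^2)\alpha N .$$

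The last term is at most $\epsilon\,p\sigma_F^2$, by the choice of $\alpha$. ■

**Theorem 7** *Let $(L_N)$ be a sequence of designs of class $\gamma$, with $N\to\infty$. Let $\mathcal K_\infty$ be a countable union of compact classes, for instance the union of the classes (2.1). Let $(T_{i,N})_N$, $i=1,2,\dots$, be arbitrary sequences of estimators. There are estimators $\delta_N$ with values in $L_N$ such that*

*(a) $R(\delta_N,\theta,F)<R(X,\theta,F)$ for all $N\ge N_1(\gamma)$, $\theta\in L_N$ and $F\in\mathcal F$;*

*(b) for every $i$, every $F\in\mathcal K_\infty$ and every sequence $\theta_N\in L_N$ with $\|\theta_N\|^2=O(p)$,*

$$\limsup_{N\to\infty}\ \frac{R(\delta_N,\theta_N,F)-R(T_{i,N},\theta_N,F)}{R(X,\theta_N,F)}\le0 .$$

**Proof.** Write $\mathcal K_\infty$ as an increasing union of compact classes $\mathcal K^{(k)}$. Apply Theorem 6 with $\mathcal K^{(k)}$, $\epsilon=1/k$ and $C=m=k$. Let $N^{(k)}$ be the resulting thresholds, taken strictly increasing. Use the $k$th estimator when $N^{(k)}\le N<N^{(k+1)}$, and use $\delta_0$ when $N<N^{(1)}$. ■

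### 3.2. The canonical design

Under normal or spherical errors, a rotation reduces every design to the canonical one,

$$L^0=\{\theta:\ \theta_j=0\text{ for }j>p\},$$

whose leverages are all zero or one. This reduction is not available for general i.i.d. errors, and the conclusion changes completely. The induction below is in the spirit of the stepwise Bayes arguments of G. Meeden, M. Ghosh and S. Vardeman [20].

**Proposition 8** *Let $1\le p\le N$ and $L=L^0$. If $R(\delta,\theta,F)\le R(X,\theta,F)$ for all $\theta\in L^0$ and $F\in\mathcal F$, then $\delta=X$ everywhere.*

**Proof.** Put $g(y)=\delta(y)-Hy$. We prove $g(y)=0$ by induction on the number $k\ge0$ of nonzero entries among $y_{p+1},\dots,y_N$. Suppose that $g$ vanishes at all points with fewer than $k$ such entries.

Take $\theta=Hy$. Let $F_1$ be a centred law with finite support and no atom at zero, which charges these $k$ entries. For $0<t<1$, let $F_t$ be the mixture giving weight $t$ to $F_1$ and weight $1-t$ to the point zero. The risk difference

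$$E_{\theta,F_t}\{\|g(Y)\|^2+2\langle\xi,g(Y)\rangle\}$$

is a polynomial in $t$ that is nonpositive on $(0,1)$.

Only outcomes with at least $k$ nonzero errors among the last $N-p$ contribute. So the polynomial has no term of degree less than $k$. Its coefficient of $t^k$ comes from the outcomes with exactly $k$ nonzero errors, all among the last $N-p$. For these outcomes $\xi=0$.

This coefficient is thus a sum of positive multiples of values of $\|g\|^2$, one of which is $\|g(y)\|^2$. It must be nonpositive, so $g(y)=0$. ■

## IV. Examples

We return to the limits discussed in the introduction. A single estimator reaches all the bounds below that apply to its design.

**Corollary 9** *In Theorem 7, suppose that $\mathcal K_\infty$ contains all nondegenerate centred normal laws. The estimators $\delta_N$ can be chosen to have the following further properties.*

*(i) If $F\in\mathcal K_\infty$ and $\|\theta_N\|^2/(p\sigma_F^2)\to c<\infty$, the upper limit of the risk ratio of $\delta_N$ to $X$ is at most $c/(1+c)$.*

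*(ii) Let the errors be spherical, of the form $\varepsilon\mid V\sim N_N(0,VI_N)$, where $V>0$ has a fixed law with finite mean. Conclusions (a) and (b) of Theorem 7 remain true. If $\|\theta_N\|^2/p\to c<\infty$, the upper limit of the risk ratio is at most*

$$\frac1{EV}\,E\Big(\frac{cV}{c+V}\Big).$$

*(iii) Consider the one-way layout $Y_{jl}=\mu_j+\varepsilon_{jl}$, $j\le p$, $l\le n$, with $n\ge2$ fixed and $F\in\mathcal K_\infty$. Suppose that $\sum_j\mu_j^2=O(p)$ and that the empirical law of the $\mu_j$ converges weakly. Let $\mu$ have the limit law, with variance $q$, independently of i.i.d. errors $\varepsilon_1,\dots,\varepsilon_n$ of law $F$. Then*

$$\limsup_{p\to\infty}\frac{R(\delta_N,\theta_N,F)}{R(X,\theta_N,F)}\le\frac{E\operatorname{Var}(\mu\mid\mu+\varepsilon_1,\dots,\mu+\varepsilon_n)}{\sigma_F^2/n}\le\frac q{q+\sigma_F^2/n}. \tag{4.1}$$

**Proof.** (i) Add the estimators $aX$, with $a\in[0,1]$ rational, to the list of competitors. Their risk ratios tend to $a^2+(1-a)^2c$, whose infimum is $c/(1+c)$.

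(ii) Condition on $V$. Conclusion (a) integrates directly. The conditional risk of $\delta_N$ divided by $p$ is at most $V$. Fatou's lemma for upper limits therefore allows us to integrate (b) and (i).

(iii) This design is of class $\min(1/n,1/3)$. Add the competitors that estimate $\mu_j$ by $\bar Y_j+g(Y_{j1},\dots,Y_{jn})$. Here $g$ runs through a countable set of continuous functions with compact support, dense among these for the uniform norm.

The risk in one cell is a bounded continuous function of $\mu_j$. So the risk ratio of such a competitor tends to

$$\frac n{\sigma_F^2}\,E\{\bar\varepsilon+g(\mu+\varepsilon_1,\dots,\mu+\varepsilon_n)\}^2 .$$

The functions $g$ are dense in $L^2$ of every probability law on $\mathbb R^n$. The infimum over $g$ is therefore the middle term of (4.1). The last inequality compares it with the best affine function of $\mu+\bar\varepsilon$. ■

The right side of (4.1) has the form of the limit obtained by L. Sun [27] under normality. The middle term is the Bayes envelope of H. Robbins [22], for an oracle that knows both the error law and the law of the means. N. Ignatiadis, S. Saha, D.L. Sun and O. Muralidharan [14] approach, in a broader model, the Bayes risk based on $n-1$ replicates. In (iii) all $n$ replicates count, two are enough, and the cell means are dominated exactly for every $F\in\mathcal F$ once $N\ge N_1(\gamma)$.

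## V. Appendix

**Lemma 10** *We use the following published results.*

*(i) (Wiener; [23, Chapter 9].) If the Fourier transform of $f\in L^1(\mathbb R)$ has no zero, the translates of $f$ span a dense subspace of $L^1$. Consequently the functions $k*f$, with $k$ continuous and compactly supported, are dense in $L^1$.*

*(ii) (Strassen; [10, Section 11.6].) Two laws on $\mathbb R$ at Prokhorov distance less than $a$ admit a coupling with $P(|\varepsilon-\varepsilon'|>a)\le a$.*

*(iii) (Mecke; [17, Theorem 4.1].) For a Poisson process $\Xi$ with finite intensity $\Theta$ and a bounded measurable function $g$,*

$$E\sum_{x\in\Xi}g(x,\Xi)=\int Eg(x,\Xi\cup\{x\})\,\Theta(dx).$$

*(iv) (Efron-Stein; [4, Chapter 3].) For a square integrable function $g$ of independent variables, $\operatorname{Var}g\le\frac12\sum_lE|g-g^{(l)}|^2$, where $g^{(l)}$ is obtained by resampling the $l$th variable. If the variables lie in $[-b,b]$ and $g$ is convex and $D$-Lipschitz for the Euclidean norm, then $\operatorname{Var}g\le4b^2D^2$.*

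**Lemma 11** *Let $M$ be an orthogonal projection and let $U=M\varepsilon$, where the $\varepsilon_j$ are i.i.d. with a fixed centred law of finite variance.*

*(i) Let $c_j,g_j$ be complex functions such that $c_j,g_j,g_j',g_j''$ are bounded by a fixed constant. Then the variance of $N^{-1}\sum_jc_j(\varepsilon_j)g_j(U_j)$ tends to zero, uniformly in $M$ and in these functions.*

*(ii) For every $u>0$ and all large enough $q$, we have $E(|\langle a,\varepsilon\rangle|-q)_+^2\le u^2$ whenever $\|a\|\le1$, and $P(|U-[U]_q|_N>u)\to0$ uniformly in $M$. The same $q$ serves for any set of laws on which $\varepsilon_1^2$ is uniformly integrable.*

**Proof.** (i) Resample $\varepsilon_l$ and call the increment $d_l$. Put $x_j=c_j(\varepsilon_j)g_j'(U_j)$. We have $\sum_jM_{jl}^2\le1$ and $\sum_j|M_{jl}|\le\sqrt N$. By Taylor's formula, the average changes by

$$\frac{d_l\,(Mx)_l}N+O\Big(\min\Big\{\frac{d_l^2}N,\frac{|d_l|}{\sqrt N}\Big\}\Big)+O\Big(\frac1N\Big).$$

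Since $\|Mx\|^2=O(N)$, Lemma 10(iv) bounds the variance by a constant multiple of

$$N^{-1}E\max_ld_l^2+E\min(d_1^4/N,\ d_1^2)+N^{-1}.$$

Each term tends to zero, because $Ed_1^2<\infty$.

(ii) By truncating and centring, write $\varepsilon_j=w_j+w_j'$, with both parts centred, $|w_j|\le b$ and $E(w_j')^2\le u^2/16$. The bound $b$ is uniform under uniform integrability.

For $\|a\|\le1$ we have $E\langle a,w\rangle^4\le3b^4$. Also $(|x|-q)_+\le x^2/q$. So, for $q\ge4\sqrt3\,b^2/u$, the $L^2$ norm of $(|\langle a,w\rangle|-q)_+$ is at most $u/4$. The triangle inequality gives the first assertion.

The function $\tau(x)=|Mx-[Mx]_q|_N$ is convex and $N^{-1/2}$-Lipschitz, so $\tau(\varepsilon)\le\tau(w)+|w'|_N$. We have $E\tau(w)\le u/4$, and Lemma 10(iv) gives $\operatorname{Var}\tau(w)\le4b^2/N$. Finally, $P(|w'|_N>u/2)\to0$ by the law of large numbers [21]. ■

## VI. Conclusion

The limit $c/(1+c)$ found in [7] and [13] is a property of the families studied there. Exact domination of least squares does not impose it, even when domination is required for every centred i.i.d. error law of finite variance. For designs of class $\gamma$, means with $\|\theta\|^2=O(p)$ and a prescribed $\sigma$-compact class of regular laws, every sequence of estimators is matched in risk ratio by one that dominates least squares exactly. In the canonical design, no such improvement exists.

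Theorem 7 gives no rate of convergence, and it does not assert exact domination of the competitors themselves. Among spherical laws, only scale mixtures of normals are covered. It remains open whether regularity of the error law can be removed from conclusion (b), and whether the result persists when $p/N\to0$.
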